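# Robust estimation of simple random tensors in Frobenius norm: a slow rate under heavy tails and a staircase under subgaussian tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax error for estimating the moment tensor $\mathbb E[x^{\otimes q}]$ in Frobenius norm. The result covers every order $q\ge2$ and is sharp in the sample size $n$, the effective rank $r$, the confidence level and the rate of adversarial contamination. The empirical tensor has squared error $r^q/n$, which is optimal only when $n\gtrsim r^{q-1}$. For $r\le n\le r^{q-1}$ and any finite number $p\ge 2q$ of moments, the optimal squared error is $r^{(q+1)/2}/\sqrt n$. For subgaussian vectors it can be polynomially smaller, and it is a staircase: as $n$ passes successive powers of $r$, it alternately stays constant and decays like $1/n$. No independence, sparsity or low-rank structure is assumed.

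## 1 Introduction

Let $x\in\mathbb R^d$ be a centered random vector, let $q\ge2$, and let $T:=\mathbb E[x^{\otimes q}]$ be its simple, or moment, tensor. Oliveira, Rico and Thompson [16] construct a robust estimator of $T$ whose error in operator norm is of order $\sqrt{r/n}$, where $r$ is the effective rank of the covariance. This rate does not depend on $q$. It is also the same for vectors with $2q$ moments as for subgaussian vectors.

This paper concerns the Frobenius norm $\|\cdot\|_F$, which is the loss in least-squares moment matching. At first sight there is little to ask. The tensor $T$ is the mean of a vector in a Hilbert space, and the empirical tensor $\frac1n\sum_i x_i^{\otimes q}$ has mean squared error of order $r^q/n$. For an unrestricted mean, the error of the empirical average cannot be improved in order. Moment tensors, however, fill only a small part of the space of tensors. This leads to three questions.

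1. Can the rate $r^q/n$ be improved under tail assumptions alone?
2. Does the answer depend on the tails, once $2q$ moments are finite?
3. What is the cost of contamination and of high confidence?

We answer all three with matching upper and lower bounds.

### 1.1 Main result

Fix $r\ge q$. For a real random variable, put $\|X\|_{\rm sg}:=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$.

**Assumption 1 (Tails).** The vectors $x_1,\dots,x_n$ are i.i.d. copies of a centered vector $x$. There is a matrix $\Sigma\succeq0$, unknown to the statistician, with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le r$, such that one of the following holds for all $u\in\mathbb R^d$:

- **(HT)** $\|\langle x,u\rangle\|_{L^p}\le\|\Sigma^{1/2}u\|_2$, where $2q\le p<\infty$;
- **(SG)** $\|\langle x,u\rangle\|_{\rm sg}\le\|\Sigma^{1/2}u\|_2$.

In the notation of [16], a vector with covariance $\Sigma_0$, effective rank at most $r$ and hypercontractive constant $\kappa_p$ satisfies (HT) after division by $\kappa_p\|\Sigma_0\|^{1/2}$.

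**Assumption 2 (Contamination).** We observe random vectors $\tilde x_1,\dots,\tilde x_n$ such that $\tilde x_i\ne x_i$ for at most $\epsilon n$ indices, where $0\le\epsilon<1/2$. They are otherwise arbitrary.

Let $h:=\lfloor q/2\rfloor$, and define
$$
\rho_{\rm ht}^2:=\min\Big\{r^{q/2},\ \frac{r^{(q+1)/2}}{\sqrt n},\ \frac{r^q}{n}\Big\},\qquad
\rho_{\rm sg}^2:=\max_{1\le j\le h}\ \min\Big\{r^j,\ \frac{r^{q-j+1}}{n}\Big\},
$$
$$
\Psi(t):=\sum_{j=0}^h r^{j/2}\,t^{q/2-j}.
$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $q$, unless stated otherwise.

**Theorem 1 (Main result).** *Suppose Assumptions 1 and 2 hold, and let $e^{-n}\le\delta\le1/8$. In each of the two cases there is an estimator $\widehat T$ that satisfies the following bound with probability at least $1-\delta$.*

*(a) Under (HT),*
$$
\|\widehat T-T\|_F\lesssim\rho_{\rm ht}+r^{q/4}\sqrt{\frac{\log(1/\delta)}n}+r^{q/4}\,\epsilon^{1-q/p}.
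$$

*(b) Under (SG),*
$$
\|\widehat T-T\|_F\lesssim\rho_{\rm sg}+r^{h/2}\sqrt{\frac{\log(1/\delta)}n}+\epsilon\,\Psi\big(\log(e/\epsilon)\big),
$$
*where the last term is zero if $\epsilon=0$.*

Every term is necessary.

**Proposition 2 (Lower bound; proof in §7).** *Let $d\ge r$ and $e^{-n}\le\delta\le1/8$. In each of the two cases, and for every estimator, there are a distribution and a contamination satisfying Assumptions 1 and 2 with the following property. With probability greater than $\delta$, the error is at least $c$ times the right-hand side in Theorem 1. Here $c>0$ depends only on $(p,q)$ in case (a) and only on $q$ in case (b).*

For clean data, fixed $\delta$ and $q=4$, the worst-case squared errors are as follows.

| | $n\le r$ | $r\le n\le r^2$ | $r^2\le n\le r^3$ | $n\ge r^3$ |
|---|---|---|---|---|
| empirical tensor | $r^4/n$ | $r^4/n$ | $r^4/n$ | $r^4/n$ |
| minimax, (HT) | $r^2$ | $r^{5/2}/\sqrt n$ | $r^{5/2}/\sqrt n$ | $r^4/n$ |
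| minimax, (SG) | $r^2$ | $r^3/n$ | $r$ | $r^4/n$ |

**Our contributions.** For $q=2$ the two rates coincide and equal $\min\{r,r^2/n\}$. For every $q\ge3$, three new effects appear.

1. Under (HT), the error decays like $n^{-1/4}$ throughout $r\le n\le r^{q-1}$, however large $p$ is.
2. Under (SG), the squared error is of order $r^j$ throughout $r^{q-2j}\le n\le r^{q-2j+1}$, for each $1\le j\le h$. Across such a plateau, multiplying the sample size by $r$ gains only a constant factor.
3. The two rates meet at the right end of each plateau. At the left end, for $j<q/2$, the squared errors differ by a factor $\sqrt r$. So no finite number of moments gives subgaussian performance, in contrast with the operator norm.

**The estimator.** Let $\psi_\tau(t):=\max\{\min\{t,\tau\},-\tau\}$. We use
$$
\widehat T\in\operatorname*{argmin}_{S\in\mathcal K}\ \sup_{(Z,\phi)\in\mathcal H}\Big|\langle S,Z\rangle-\frac1n\sum_{i=1}^n\psi_\tau(\phi(\tilde x_i))\Big|.\tag{1.1}
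$$
Here $\mathcal K$ is the convex hull of a set of atoms. The test tensor $Z$ is a combination of atoms with $\|Z\|_F\le1$, and $\phi(x)$ approximates $\langle Z,x^{\otimes q}\rangle$. Under (HT) the atoms have rank one. Under (SG) an atom is a tensor product of $m+1$ bounded matrices and $q-2m-2$ vectors, where $m$ indexes the step of the staircase.

**Overview of the proof.** The main work is the subgaussian upper bound. We write $x^{\otimes q}$ as a conditional expectation of a linear combination of tensors $W_0,\dots,W_h$. The tensor $W_j$ is a product of $j$ copies of a bounded random matrix and a Hermite tensor. Its mean has squared norm $O(r^j)$, and its total variance is $O(r^{q-j})$.

At squared accuracy $r^m+r^{q-m}/n$, we can therefore ignore the means of the terms with $j\le m$ and afford the noise of the terms with $j\ge m$. The remaining signal contains at least $m+1$ matrices, while the remaining noise contains at most $m-1$. This noise is large in norm, but Proposition 11 shows that it is nearly orthogonal to every such signal.

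The lower bounds hide a regression problem in some modes of the tensor and magnify its error with identity matrices in the other modes. In the subgaussian examples an identity occupies two whole modes, which produces the steps. Under (HT) a mode can itself be a tensor product, so identities can occupy fractions of modes and the steps disappear.

**Remark (Scope).** The estimators use $r$, $\epsilon$, $\delta$, the normalization in Assumption 1 and, under (HT), the value of $p$. We do not claim that they can be computed in polynomial time. The range $q\le p<2q$ is not treated.

### 1.2 Comparison with prior tensor estimators

The estimators of Mendelson [13], Bartl and Mendelson [1], Tang, Han and Zhang [17], and Oliveira, Rico and Thompson [16] control the operator norm. Duality with the nuclear norm turns an operator-norm error $e$ into a Frobenius error $O(r^{q/4}\sqrt e)$, after fitting a tensor of nuclear norm at most $r^{q/2}$. For clean data and fixed $\delta$, this gives the middle term of $\rho_{\rm ht}$ as an upper bound. It gives only half the optimal exponents of $\epsilon$ and $\log(1/\delta)/n$, and it does not give the staircase.

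The closest work in Frobenius norm is that of Chen and Sanz-Alonso [5]. They prove sharp concentration inequalities for the empirical tensor of a subgaussian vector, with leading term $\sqrt{r^q/n}$. Theorem 1 improves on this term whenever $n\ll r^{q-1}$. The weak-moment bound (5.3) below, including its dependence on the parity of $q$, is theirs. So is the idea of expanding $x^{\otimes q}$ using the theorems of van Handel [8] and of Hua, Song and Tudose [9]. Lemma 9 is a variant of their expansion in which one random matrix replaces their conditional moment tensors. We are not aware of earlier minimax results in Frobenius norm for these classes when $q\ge3$.

### 1.3 Additional related work

The tensor $T$ is the kernel mean embedding for the kernel $\langle x,y\rangle^q$. Minimax bounds for translation-invariant kernels are given in [18], and shrinkage estimators are studied in [14]. Staircase risk curves are known for kernel regression in high dimension [7], where they describe a particular method.

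Projecting a noisy answer onto a convex hull is a familiar source of slow rates; see for instance [15]. Our use of truncation, contraction and Talagrand's inequality follows Lugosi and Mendelson [12]. The PAC-Bayesian smoothing in §4 goes back to Catoni and Giulini [4], and we use it in the product form of [16]. Martingale embeddings of uniformly log-concave laws, as in Lemma 9, appear in [6].

### 1.4 Organization

Section 2 collects notation and cited results. Section 3 states what is required of $\mathcal K$ and $\mathcal H$. Sections 4 and 5 construct them under (HT) and (SG). Section 6 proves Theorem 1, and the supplementary Section 7 proves Proposition 2.

## 2 Preliminaries

**Additional notation.** The constants $C,c>0$ depend only on $q$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm. $\operatorname{Sym}$ averages a tensor over all permutations of its modes. We write $f_Z(x):=\langle Z,x^{\otimes q}\rangle$. The variables $\xi_1,\dots,\xi_n$ are uniform signs, independent of each other and of everything else. We write $X\preceq_{\rm cx}Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for all convex $F$.

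**Gaussian facts.** For $g\sim N(0,\Sigma)$, the Hermite tensors are the symmetric tensors $H_k$ defined by
$$
e^{\langle\lambda,g\rangle-\lambda^\top\Sigma\lambda/2}=\sum_{k\ge0}\langle H_k,\lambda^{\otimes k}\rangle/k!.
$$
Explicitly, $H_k$ is a sum over all partial matchings of its $k$ modes, in which every matched pair carries $-\Sigma$ and every unmatched mode carries $g$. If $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le r$, then for $k\le q$ and $t\ge2$,
$$
\|\langle A,H_k\rangle\|_{L^t}\lesssim t^{k/2}\|A\|_F,\qquad\mathbb E\|H_k\|_F^2\lesssim r^k.\tag{2.1}
$$
The first bound is the chaos isometry combined with hypercontractivity [10]. The second follows from the explicit formula.

Let $P$ have at most $qk$ rows and independent $N(0,1/k)$ entries. Chevet's inequality and Gaussian concentration [11] give, for every fixed matrix $B$,
$$
\big(\mathbb E\|PB\|^{2q}\big)^{1/(2q)}\lesssim\|B\|+\|B\|_F/\sqrt k.\tag{2.2}
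$$

**Couplings.** In the next three statements, $g_0$ is a standard Gaussian vector.

**Theorem 3** (van Handel [8, Theorem 1.1]). *There is an absolute constant $c_0$ such that every centered vector $y$ with $\|\langle y,u\rangle\|_{\rm sg}\le\|u\|_2$ for all $u$ satisfies $y\preceq_{\rm cx}c_0g_0$.*

**Theorem 4** (Hua, Song and Tudose [9, Proposition 3.3]; see also [5, §2.2]). *Let $y$ be centered and finitely supported, with $y\preceq_{\rm cx}g_0/2$. Then $y$ and $g_0$ can be coupled so that $\mathbb E[g_0\mid y]=y$ and each conditional law of $g_0$ given $y$ has a log-concave density with respect to $N(0,I)$.*

**Theorem 5** (Caffarelli [3]). *A probability measure with a log-concave density with respect to $N(0,I)$ is the law of $F(g_0)$ for some $1$-Lipschitz map $F$.*

**Concentration.** We use Bousquet's inequality in the following form.

**Theorem 6** (Bousquet [2]). *Let $\mathcal F$ be a separable class of functions with $|f|\le\tau$ and $\mathbb Ef(x)^2\le v$. Put $D:=\sup_{f\in\mathcal F}|\frac1n\sum_if(x_i)-\mathbb Ef(x)|$. Then, with probability at least $1-e^{-t}$,*
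$$
D\lesssim\mathbb ED+\sqrt{vt/n}+\tau t/n.
$$

All our classes consist of continuous functions on $\mathbb R^d$, so they are separable for locally uniform convergence.

## 3 Test families

A *test family at scale $\rho>0$* consists of a compact convex set $\mathcal K$ of symmetric tensors and a set $\mathcal H$ of pairs $(Z,\phi)$. In each pair, $Z$ is symmetric with $\|Z\|_F\le1$, and $\phi$ is a continuous function. We require that, whenever $S,S'\in\mathcal K$ and $\|S-S'\|_F\ge\rho$, the tensor $(S-S')/\|S-S'\|_F$ occurs in some pair of $\mathcal H$.

The family is *admissible* for a class of distributions if every distribution in the class satisfies
$$
\inf_{S\in\mathcal K}\|T-S\|_F\lesssim\rho,\tag{A1}
$$
$$
\sup_{(Z,\phi)\in\mathcal H}\mathbb E|\phi(x)-f_Z(x)|\lesssim\rho,\tag{A2}
$$
$$
\mathbb E\sup_{(Z,\phi)\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\xi_i\phi(x_i)\Big|\lesssim\rho.\tag{A3}
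$$

**The full family.** Minkowski's inequality, applied to the sum of the squared coordinates of $x$, shows that
$$
\big\|\|x\|_2\big\|_{L^p}\le\sqrt r\quad\text{under (HT)}.\tag{3.1}
$$
In the same way, $\mathbb E\|x\|_2^{2q}\lesssim r^q$ under (SG). Take for $\mathcal K$ the Frobenius ball of radius $Cr^{q/2}$, and for $\mathcal H$ all pairs $(Z,f_Z)$ with $\|Z\|_F\le1$. The left side of (A3) is then at most $(\mathbb E\|x\|_2^{2q}/n)^{1/2}$. So this family is admissible for both classes at scale $\rho=\sqrt{r^q/n}$.

**Families generated by atoms.** Let $\mathcal A$ be a compact set of symmetric tensors, with a continuous function $\phi_a$ attached to each $a\in\mathcal A$. Put $\mathcal K:=\operatorname{conv}(\mathcal A\cup-\mathcal A)$, and let $\mathcal H$ consist of the finite sums
$$
(Z,\phi)=\sum_\ell\alpha_\ell\,(a_\ell,\phi_{a_\ell})\quad\text{with}\quad\sum_\ell|\alpha_\ell|\le\frac2\rho\quad\text{and}\quad\|Z\|_F\le1.\tag{3.2}
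$$
This is a test family at scale $\rho$.

## 4 Heavy tails: smoothing & truncation

Throughout this section (HT) holds.

**Lemma 7 (Weak moments).** *For every $Z$, $\|f_Z(x)\|_{L^{p/q}}\le r^{q/4}\|Z\|_F$. In particular, $\|T\|_F\le r^{q/4}$.*

*Proof.* Let $x'$ be an independent copy of $x$. Conditioning on $x'$ and using (3.1) gives $\|\langle x,x'\rangle\|_{L^p}\le\sqrt r$. If $w(x)$ has norm one in the dual of $L^{p/q}$, Hölder's inequality yields
$$
\|\mathbb E[w(x)x^{\otimes q}]\|_F^2=\mathbb E[w(x)w(x')\langle x,x'\rangle^q]\le r^{q/2}.
$$
Hence $\mathbb E[w(x)f_Z(x)]\le r^{q/4}\|Z\|_F$. Take the supremum over $w$. ∎

**Proposition 8 (Rank-one atoms).** *There is a test family that is admissible for (HT) at the scale given by $\rho^2=r^{(q+1)/2}/\sqrt n$.*

*Proof.* For $\|u\|_2\le1$, let $\Gamma_u$ denote integration over independent vectors $\theta_1,\dots,\theta_q\sim N(u,I/r)$. Put $\Pi(\theta,x):=\prod_\ell\langle x,\theta_\ell\rangle$. Then $\Gamma_u\Pi=\langle x,u\rangle^q$, and by (3.1),
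$$
\Gamma_u\mathbb E\,\Pi^2=\mathbb E\big(\langle x,u\rangle^2+\|x\|_2^2/r\big)^q\le2^q.
$$
Let $Q:=\sqrt{n/r}$ and $\varphi_u(x):=\Gamma_u\psi_Q(\Pi(\theta,x))$. Since $|t-\psi_Q(t)|\le t^2/Q$,
$$
\mathbb E|\varphi_u(x)-\langle x,u\rangle^q|\le2^q\sqrt{r/n}.\tag{4.1}
$$

Next put $X(\theta,x):=\psi_Q(\Pi(\theta,x))/Q\in[-1,1]$. Because $\cosh t\le1+t^2$ on $[-1,1]$,
$$
\mathbb E\,\Gamma_0\exp\Big(\Big|\sum_i\xi_iX(\theta,x_i)\Big|-n\mathbb EX(\theta,x)^2\Big)\le2.
$$
The relative entropy of $\Gamma_u$ with respect to $\Gamma_0$ is at most $qr/2$. The variational formula for relative entropy and Jensen's inequality therefore give
$$
\mathbb E\sup_u\Big|\frac1n\sum_i\xi_i\varphi_u(x_i)\Big|\le\frac Qn\Big(\frac{2^qn}{Q^2}+\frac{qr}2+\log2\Big)\lesssim\sqrt{\frac rn}.\tag{4.2}
$$

Take the atoms $r^{q/2}u^{\otimes q}$ with $\|u\|_2\le1$, and attach to them the functions $r^{q/2}\varphi_u$. Since $\mathbb E\|x\|_2^q\le r^{q/2}$, we have $T\in\mathcal K$. By (3.2), (4.1) and (4.2), the left sides of (A2) and (A3) are at most $C\rho^{-1}r^{q/2}\sqrt{r/n}=C\rho$. ∎

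## 5 Subgaussian tails: Hermite expansion & matrix atoms

Throughout this section (SG) holds.

### 5.1 Expansion of the tensor power

**Lemma 9 (Hermite expansion).** *There is a coupling of $x$ with a vector $g\sim N(0,\Sigma)$ and a random matrix $0\preceq\Lambda\preceq\Sigma$ such that*
$$
x^{\otimes q}=\sum_{j=0}^hb_j\,\mathbb E[W_j\mid x],\qquad W_j:=\operatorname{Sym}\big(\Lambda^{\otimes j}\otimes H_{q-2j}\big).\tag{5.1}
$$
*Here $H_k$ are the Hermite tensors of $g$, and the constants $b_j>0$ depend only on $q$. The matrix $\Lambda$ need not be independent of $g$.*

*Proof.* The vector $x$ lies in the range of $\Sigma$ almost surely. Put $y:=\Sigma^{-1/2}x/(2c_0)$, using the pseudo-inverse. By Theorem 3, $y\preceq_{\rm cx}g_0/2$. It suffices to prove (5.1) for $y$ with $\Sigma=I$, since we can then apply $2c_0\Sigma^{1/2}$ in every mode.

Suppose first that $y$ is finitely supported, and take the coupling of Theorem 4. By Theorem 5 we can realize it as $g_0=F_y(B_1)$, where each $F_y$ is $1$-Lipschitz and $B$ is a Brownian motion independent of $y$. Conditionally on $y$, the Clark–Ocone formula gives
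$$
g_0-y=\int_0^1G_t\,dB_t,\qquad G_t:=\mathbb E[DF_y(B_1)\mid y,B_t],\qquad\|G_t\|\le1.
$$
Put $\Lambda:=I-\int_0^1G_tG_t^\top dt$, so that $0\preceq\Lambda\preceq I$. The integrand is bounded, so the stochastic exponential of $\langle\lambda,\int G_t\,dB_t\rangle$ has conditional mean one. This says that
$$
e^{\langle\lambda,y\rangle}=\mathbb E\Big[e^{\lambda^\top\Lambda\lambda/2}\,e^{\langle\lambda,g_0\rangle-\|\lambda\|_2^2/2}\,\Big|\,y\Big].
$$
Comparing the terms of degree $q$ in $\lambda$ gives (5.1), with coefficients $q!/(2^jj!(q-2j)!)$.

In general, let $y_k\to y$ be conditional expectations of $y$ on increasing finite $\sigma$-fields. They satisfy $y_k\preceq_{\rm cx}g_0/2$. The corresponding triples $(y_k,g_0,\Lambda_k)$ have uniformly bounded moments of every order, so a subsequence converges in law. Multiply (5.1) by a bounded continuous function of $y_k$ and take expectations. The resulting identity passes to the limit by uniform integrability. ∎

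We record two bounds for $W_j$. Note that $\|\Lambda\|_F^2\le\|\Lambda\|\operatorname{tr}\Lambda\le r$. For symmetric $Z$, let $Z_I$ be the slice obtained by fixing the first $2j$ indices. By Cauchy–Schwarz,
$$
|\langle Z,W_j\rangle|^2\le r^j\sum_I\langle Z_I,H_{q-2j}\rangle^2.
$$
Minkowski's inequality and (2.1) now give, for $t\ge2$,
$$
\|\langle Z,W_j\rangle\|_{L^t}\lesssim r^{j/2}t^{q/2-j}\|Z\|_F,\qquad\mathbb E\|W_j\|_F^2\lesssim r^{q-j}.\tag{5.2}
$$
In particular, $\|\mathbb EW_j\|_F\lesssim r^{j/2}$. Summing over $j$ recovers the following case of [5, Theorem 2.3]:
$$
\|f_Z(x)\|_{L^t}\lesssim\Psi(t)\|Z\|_F,\qquad\|T\|_F\lesssim r^{h/2}.\tag{5.3}
$$

### 5.2 Approximation by matrix atoms

Fix an integer $1\le m<h$ and put $s:=q-2m\ge2$. Let $\mathcal A_m$ consist of the tensors $\operatorname{Sym}(a)$, where
$$
a=A_1\otimes\cdots\otimes A_{m+1}\otimes v_1\otimes\cdots\otimes v_{s-2}\tag{5.4}
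$$
and the matrices $A_\ell$ and vectors $v_\ell$ satisfy
$$
\|A_\ell\|\le1,\qquad\|A_\ell\|_F\le\sqrt r,\qquad\|v_\ell\|_2\le\sqrt r.
$$
This set is compact, is invariant under a change of sign, and does not depend on $\Sigma$.

**Lemma 10 (Approximation).** *There is a constant $C_1$, depending only on $q$, such that $T$ lies within Frobenius distance $Cr^{m/2}$ of $C_1\operatorname{conv}\mathcal A_m$.*

*Proof.* By (5.1), $T=\sum_jb_j\mathbb EW_j$. The terms with $j\le m$ have norm $O(r^{m/2})$.

For $j\ge m+1$, expand $H_{q-2j}$ over matchings, and use $m+1$ copies of $\Lambda$ as the matrices in (5.4). Every other factor is $g$, $\Lambda$ or $-\Sigma$. The matrices $\Lambda$ and $\Sigma$ are positive semidefinite with trace at most $r$, so they are convex combinations of matrices $v\otimes v$ with $\|v\|_2\le\sqrt r$. It follows that
$$
W_j\in C\big(1+\|g\|_2/\sqrt r\big)^q\operatorname{conv}\mathcal A_m.
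$$
The scalar factor has expectation $O(1)$, so $\mathbb EW_j\in C\operatorname{conv}\mathcal A_m$. ∎

### 5.3 Complexity of the matrix atoms

Let $(x_i,g_i,\Lambda_i)$ be independent copies of the triple in Lemma 9, let $W_{j,i}$ be the corresponding tensors, and put
$$
\Delta_j:=\frac1n\sum_{i=1}^n\xi_iW_{j,i}.
$$
The next estimate is the core of the proof.

**Proposition 11 (Noise with few matrices).** *For $0\le j\le m-1$,*
$$
\mathbb E\sup_{a\in\mathcal A_m}|\langle\Delta_j,a\rangle|\lesssim\frac{r^{q/2}}{\sqrt n}+\frac{r^{q-m}}n.
$$

*Proof.* In Steps 1 and 2 we work in $\mathbb R^N$ and assume only that $\|\Sigma\|\le1$ and $\|\Lambda\|\le1$. Let $\mathcal B_N$ be the set of products (5.4) with $\|A_\ell\|\le1$ and $\|v_\ell\|_2\le\sqrt N$. We first prove
$$
\Big\|\sup_{a\in\mathcal B_N}|\langle\Delta_j,a\rangle|\Big\|_{L^2}\lesssim\frac{N^{q/2}}{\sqrt n}+\frac{N^{q-m}}n.\tag{5.5}
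$$

**Step 1: a pointwise bound.** Fix $a\in\mathcal B_N$ and put
$$
F:=\sqrt N+\|g\|_2+\max_\ell|g^\top A_\ell g-\langle A_\ell,\Sigma\rangle|+\max_\ell|\langle v_\ell,g\rangle|,
$$
where an empty maximum is zero.

The number $\langle W_j,a\rangle$ is an average over placements of the $j$ copies of $\Lambda$ on disjoint pairs of modes. For each placement, expand the Hermite tensor over partial matchings of the other modes. Call a matched pair *internal* if it consists of the two modes of a single matrix $A_\ell$.

Fix the placement and the non-internal matched pairs. Together they form the edges of a multigraph whose vertices are the $m+s-1$ factors of $a$. Matrix vertices have degree at most two, and vector vertices have degree at most one. The internal pairs can be chosen freely among the isolated matrix vertices. Summing over these choices gives, up to sign, a product with one factor for each connected component:

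- An isolated matrix contributes $g^\top A_\ell g-\langle A_\ell,\Sigma\rangle$, and an isolated vector contributes $\langle v_\ell,g\rangle$. Both are at most $F$ in absolute value.
- A matrix with a loop contributes $\langle A_\ell,\Lambda\rangle$, which is at most $N$ in absolute value. Every loop comes from a copy of $\Lambda$, so there are at most $j\le m-1$ loops.
- A component with at least two vertices is a cycle or a path. A cycle contributes the trace of a product of contractions. A path contributes $w^\top Bw'$, where $B$ is a contraction and $w,w'\in\{g,v_1,\dots,v_{s-2}\}$. Both are at most $\max\{N,\|g\|_2^2\}\le F^2$ in absolute value.

Since $F\ge1$, every vertex without a loop costs at most $F$. Hence
$$
|\langle W_j,a\rangle|\lesssim\sum_{\ell=0}^{m-1}N^\ell F^{m+s-1-\ell}.
$$
On the event $E:=\{\|g\|_2\le2\sqrt N\}$ we have $F\le10N$, so the last summand dominates. With $\bar F:=F\mathbf 1_E/\sqrt N$ and $Y_a:=\langle W_j,a\rangle\mathbf 1_E$, we obtain
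$$
|Y_a|\lesssim N^{m-1}F^s\mathbf 1_E=N^{q/2-1}\bar F^{\,s}.\tag{5.6}
$$

**Step 2: Bernstein's inequality and a net.** We have $\|A_\ell\|\le1$ and $\|A_\ell\|_F\le\sqrt N$. The tail bounds for Gaussian linear and quadratic forms give
$$
\mathbb P(F>t)\le C\exp\big(-c\min\{t^2/N,\,t\}\big).
$$
Since also $\bar F\le10\sqrt N$, it follows that $\|\bar F\|_{\rm sg}\lesssim1$. Using $s\ge2$, we get for every integer $k\ge2$
$$
\mathbb E\bar F^{\,sk}\le(10\sqrt N)^{(s-2)(k-2)}\,\mathbb E\bar F^{\,2(s+k-2)}\le C^kk!\,N^{(s-2)(k-2)/2}.
$$
By (5.6), the centered variable $\xi Y_a$ satisfies Bernstein's moment condition with variance parameter $CN^{q-2}$ and scale parameter $CN^{q/2-1+(s-2)/2}=CN^{q-m-2}$. Thus, with probability at least $1-2e^{-t}$,
$$
\Big|\frac1n\sum_i\xi_iY_{a,i}\Big|\lesssim N^{q/2-1}\sqrt{\frac tn}+N^{q-m-2}\,\frac tn.
$$

The event $E$ does not depend on $a$, so this average is multilinear in the factors of $a$. Take a net of relative radius $1/(2q)$ in the ball of each factor, using the operator norm for the matrices. The product of these nets has at most $e^{CN^2}$ elements. By multilinearity, the supremum over $\mathcal B_N$ is at most twice the maximum over this product. A union bound with $t=CN^2+u$, followed by integration in $u$, proves (5.5) for the part of $\Delta_j$ carried by the events $E_i$.

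Finally, $\mathbb P(E^c)\le e^{-N/2}$ and $\|a\|_F\le N^{q/2}$. So the remaining part contributes at most
$$
N^{q/2}\big(\mathbb E[\|W_j\|_F^2\mathbf 1_{E^c}]/n\big)^{1/2}\lesssim n^{-1/2}.
$$
This proves (5.5).

**Step 3: removing the dimension.** Let $k:=\lceil r\rceil$ and $N:=qk$. Let $P$ be an independent $N\times d$ matrix with i.i.d. $N(0,1/k)$ entries. Let $P_\ell$ agree with $P$ on the $\ell$th block of $k$ rows and vanish elsewhere. The matrices $P^\top P_\ell$, $1\le\ell\le q$, are independent with mean $I$. Therefore, for $a$ as in (5.4),
$$
\langle\Delta_j,a\rangle=\mathbb E_P\big\langle P^{\otimes q}\Delta_j,\ (P_1\otimes\cdots\otimes P_q)a\big\rangle.
$$
The second tensor on the right lies in $\vartheta_a\mathcal B_N$, where
$$
\vartheta_a:=\prod_{\ell=1}^{m+1}\|P_{2\ell-1}A_\ell P_{2\ell}^\top\|\ \prod_{\ell=1}^{s-2}\frac{\|P_{2m+2+\ell}\,v_\ell\|_2}{\sqrt N}.
$$
The factors of $\vartheta_a$ are independent, and the vector factors have second moment at most one. Two applications of (2.2) give
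$$
\mathbb E\|P_1A_1P_2^\top\|^2\lesssim\mathbb E\|A_1P_2^\top\|^2+\|A_1\|_F^2/k\lesssim1,
$$
and likewise for the other matrices. So $\mathbb E\vartheta_a^2\lesssim1$ uniformly in $a$. Since $\Delta_j$ is symmetric, Cauchy–Schwarz yields
$$
\sup_{a\in\mathcal A_m}|\langle\Delta_j,a\rangle|^2\lesssim\mathbb E_P\sup_{a'\in\mathcal B_N}|\langle P^{\otimes q}\Delta_j,a'\rangle|^2.
$$

Put $K:=1+\|P\Sigma^{1/2}\|$. Given $P$, the tensor $K^{-q}P^{\otimes q}W_j$ has the same form as $W_j$, with $(g,\Sigma,\Lambda)$ replaced by
$$
\big(Pg/K,\ P\Sigma P^\top/K^2,\ P\Lambda P^\top/K^2\big).
$$
Both matrices are contractions, so (5.5) applies conditionally on $P$. To finish, note that $\mathbb EK^{2q}\lesssim1$ by (2.2), and that $N\asymp r$. ∎

**Corollary 12 (Matrix atoms).** *For $1\le m<h$, there is a test family that is admissible for (SG) at the scale given by $\rho^2=r^m+r^{q-m}/n$.*

*Proof.* Use (3.2) with the atoms $C_1\mathcal A_m$ and $\phi_a=f_a$. Then $\phi=f_Z$ in every pair, so (A2) is trivial. Condition (A1) is Lemma 10.

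By (5.1) and Jensen's inequality, the left side of (A3) is at most $\sum_jb_j\mathbb E\sup_Z|\langle Z,\Delta_j\rangle|$. For $j\ge m$, we use $\|Z\|_F\le1$ and (5.2):
$$
\mathbb E\sup_Z|\langle Z,\Delta_j\rangle|\le\mathbb E\|\Delta_j\|_F\lesssim\sqrt{r^{q-j}/n}\le\rho.
$$
For $j<m$, we use the bound on the weights in (3.2) and Proposition 11:
$$
\mathbb E\sup_Z|\langle Z,\Delta_j\rangle|\lesssim\frac1\rho\Big(\frac{r^{q/2}}{\sqrt n}+\frac{r^{q-m}}n\Big)\lesssim\rho.
$$
The last step holds because $r^{q/2}/\sqrt n$ is the geometric mean of $r^m$ and $r^{q-m}/n$. ∎

## 6 The robust estimator

The objective in (1.1) is convex and $1$-Lipschitz in $S$. We let $\widehat T$ be its minimizer of least norm. Put
$$
\eta_0:=\frac{\log(1/\delta)}n\le1,\qquad\eta:=\epsilon+\eta_0.
$$

**Proposition 13 (Minimax aggregation).** *Let $(\mathcal K,\mathcal H)$ be admissible at scale $\rho$. Suppose that, for some $t\ge2$ and all $\|Z\|_F\le1$, we have $\|f_Z(x)\|_{L^2}\le\sigma$ and $\|f_Z(x)\|_{L^t}\le M$. Take $\tau:=M\eta^{-1/t}$. Then, with probability at least $1-\delta$,*
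$$
\|\widehat T-T\|_F\lesssim\rho+\sigma\sqrt{\eta_0}+M\eta^{1-1/t}.
$$

*Proof.* Define
$$
R:=\sup_{\mathcal H}\Big|\frac1n\sum_i\psi_\tau(\phi(\tilde x_i))-\langle T,Z\rangle\Big|,\qquad
D:=\sup_{\mathcal H}\Big|\frac1n\sum_i\psi_\tau(\phi(x_i))-\mathbb E\psi_\tau(\phi(x))\Big|.
$$
Contamination changes each average by at most $2\epsilon\tau$. By (A2), the bias satisfies
$$
|\mathbb E\psi_\tau(\phi)-\langle T,Z\rangle|\le\mathbb E|\phi-f_Z|+\mathbb E(|f_Z|-\tau)_+\le C\rho+M^t\tau^{1-t}=C\rho+\eta\tau.
$$
Symmetrization, contraction [11] and (A3) give $\mathbb ED\lesssim\rho$. Moreover,
$$
\mathbb E\psi_\tau(\phi)^2\le2\mathbb Ef_Z^2+4\tau\,\mathbb E|\phi-f_Z|\lesssim\sigma^2+\tau\rho.
$$
Apply Theorem 6 and the inequality $\sqrt{\tau\rho\eta_0}\le\rho+\tau\eta_0$. With probability at least $1-\delta$,
$$
R\lesssim\rho+\sigma\sqrt{\eta_0}+\eta\tau.\tag{6.1}
$$

Let $T_0$ be the point of $\mathcal K$ closest to $T$. The objective in (1.1) is at most $R+\|T-T_0\|_F$ at $T_0$, and hence also at $\widehat T$. So
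$$
\sup_{\mathcal H}|\langle\widehat T-T_0,Z\rangle|\le2R+2\|T-T_0\|_F.
$$
If $\|\widehat T-T_0\|_F\ge\rho$, the left side equals $\|\widehat T-T_0\|_F$ by the definition of a test family. In all cases,
$$
\|\widehat T-T\|_F\le\rho+2R+3\|T-T_0\|_F.
$$
Now use (A1) and (6.1). ∎

### 6.1 Proof of Theorem 1

**(a)** If $n\le r$, then $\rho_{\rm ht}=r^{q/4}$, and $\widehat T=0$ works by Lemma 7. If $r<n\le r^{q-1}$, use the family of Proposition 8. If $n>r^{q-1}$, use the full family. In both cases the scale is $\rho_{\rm ht}$.

By Lemma 7, Proposition 13 applies with $t=p/q$ and $\sigma=M=r^{q/4}$. Since $1-q/p\ge1/2$, we have $\eta^{1-q/p}\le\epsilon^{1-q/p}+\sqrt{\eta_0}$. This proves (a).

**(b)** Let $m$ be the largest $j\in\{1,\dots,h\}$ with $n\le r^{q-2j+1}$, and let $m=0$ if there is none.

- If $m=h$, then $\rho_{\rm sg}^2\ge r^h$, and $\widehat T=0$ works by (5.3).
- If $m=0$, then $\rho_{\rm sg}^2\ge r^q/n$, and we use the full family.
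- Otherwise, the terms $j=m$ and $j=m+1$ in the definition give $\rho_{\rm sg}^2\ge\max\{r^m,r^{q-m}/n\}$. We use the family of Corollary 12.

In the last two cases, apply Proposition 13 with $t=\log(e^3/\eta)\ge2$. By (5.3), we may take $\sigma=Cr^{h/2}$ and $M=C\Psi(t)$. We have $\eta^{-1/t}\le e$, and $\Psi$ is increasing, so
$$
M\eta^{1-1/t}\lesssim\epsilon\,\Psi\big(\log(e^3/\epsilon)\big)+\eta_0\Psi\big(\log(e^3/\eta_0)\big)\lesssim\epsilon\,\Psi\big(\log(e/\epsilon)\big)+r^{h/2}\sqrt{\eta_0}.
$$
This proves (b). ∎

**Remark (Clean subgaussian data).** Let $\bar T$ be the empirical tensor, and let $\check T$ be its Euclidean projection onto $\mathcal K=C_1\operatorname{conv}\mathcal A_m$. With $T_0$ as above, $\|\check T-T_0\|_F^2\le\langle\bar T-T_0,\check T-T_0\rangle$. Therefore
$$
\|\check T-T_0\|_F\le\rho+\|T-T_0\|_F+\sup_{\mathcal H}|\langle\bar T-T,Z\rangle|.
$$
By symmetrization and Corollary 12, $\mathbb E\|\check T-T\|_F\lesssim(r^m+r^{q-m}/n)^{1/2}$. So one projection of the empirical tensor attains each intermediate step of the staircase.

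## 7 Supplementary material: proof of Proposition 2

It suffices to prove a lower bound for each of the three terms separately. Under (HT), the constants in this section may also depend on $p$.

Put $k:=\lfloor r/q\rfloor\asymp r$. All our examples have the form $x=c\,(x^{(1)},\dots,x^{(q)})$, padded with zeros, where each block $x^{(\ell)}\in\mathbb R^k$ is centered. Let $\Sigma$ be the identity on these $qk\le r$ coordinates. If the unit marginals of every block are $O(1)$ in the relevant norm, then Assumption 1 holds for small $c$, by the triangle inequality. The tensor $T$ contains $c^qB$ as a subarray, where
$$
B:=\mathbb E[x^{(1)}\otimes\cdots\otimes x^{(q)}].
$$
It is therefore enough to bound from below the error in estimating $B$.

### 7.1 A regression problem

**Lemma 14.** *Let $y\in\mathbb R^J$ satisfy $\mathbb Eyy^\top=I$, and let $z:=\theta Sy+g_0\in\mathbb R^k$, where $g_0$ is an independent standard Gaussian vector. Let $S$ range over a set containing at least half of $\{\pm1\}^{k\times J}$. Suppose that $kJ\ge34$ and $0<\theta^2\le1/(16n)$. Then every estimator of $\theta S$ from $n$ copies of $(y,z)$ has, for some $S$, Frobenius error at least $\theta\sqrt{kJ}/2$ with probability at least $1/2$. This remains true if we also observe variables that are, jointly with $y$, independent of $g_0$ and have a law not depending on $S$.*

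*Proof.* Put $L:=kJ$. By Hoeffding's inequality, a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}$ of the cube. So we can choose at least $e^{L/8}/2$ allowed matrices $S$ for which the matrices $\theta S$ are $\theta\sqrt L$-separated. The relative entropy of the sample with respect to the model with $\theta=0$ is $n\theta^2L/2\le L/32$. By Fano's inequality, any rule for identifying $S$ fails, for some $S$, with probability at least
$$
1-\frac{L/32+\log2}{L/8-\log2}\ge\frac12.\qquad∎
$$

If $k<34$, both $\rho_{\rm ht}$ and $\rho_{\rm sg}$ are $O(n^{-1/2})$, so they are dominated by the confidence term. In §7.2 and §7.3 we may thus assume $k\ge34$.

### 7.2 The staircase

Fix $1\le j\le h$ and put $b:=q-2j+1$. Let $y_1,\dots,y_b,w_1,\dots,w_{j-1}$ be independent and uniform on $\{\pm1\}^k$. In Lemma 14, take
$$
y=y_1\otimes\cdots\otimes y_b,\qquad J=k^b,\qquad\theta^2=\min\{k^{-b},1/(16n)\}.
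$$
Use the $q$ blocks
$$
z,\ y_1,\dots,y_b,\ w_1,w_1,\ \dots,\ w_{j-1},w_{j-1}.
$$

View $S$ as a $(b+1)$-linear form on $\mathbb R^k$. By Hoeffding's inequality and a net argument, at least half of all sign arrays have operator norm at most $C\sqrt k$. We restrict $S$ to these. Given $y_2,\dots,y_b$ and a unit vector $u$, the variable $\langle u,\theta Sy\rangle$ is a Rademacher sum whose coefficient vector has norm at most $C\theta k^{b/2}\le C$. Hence (SG) holds.

Here $B=\theta S\otimes I_k^{\otimes(j-1)}$. By Lemma 14, with probability at least $1/2$ the squared error is at least a constant times
$$
k^{j-1}\theta^2k^{b+1}\asymp\min\{r^j,\ r^{q-j+1}/n\}.
$$
Choosing the best $j$ gives $\rho_{\rm sg}^2$.

### 7.3 The slow rate

For $q=2$ we have $\rho_{\rm ht}=\rho_{\rm sg}$, and the previous example satisfies (HT) after rescaling. Let $q\ge3$, and put
$$
n':=\min\{\max\{n,k\},k^{q-1}\},\qquad a:=\lceil(n')^{1/(q-1)}\rceil\le k,\qquad b:=\lfloor\sqrt{k/a}\rfloor\ge1.
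$$
For $\ell\in\mathbb Z/(q-1)\mathbb Z$, let $y_\ell\in\{\pm1\}^a$ and $w_\ell\in\{\pm1\}^b$ be independent and uniform. In Lemma 14, take
$$
y=y_1\otimes\cdots\otimes y_{q-1},\qquad J=a^{q-1}\asymp n',\qquad\theta^2=\min\{1/J,1/(16n)\}.
$$
Since $J\ge k$, at least half of all sign matrices satisfy $\|S\|\le C\sqrt J$. We restrict $S$ to these. Use the block $z$ and the $q-1$ blocks
$$
y_\ell\otimes w_\ell\otimes w_{\ell+1}\in\mathbb R^{ab^2}\subset\mathbb R^k.
$$
Each unit marginal of these $q-1$ blocks, and of $\theta Sy$, is a Rademacher chaos of degree at most $q$ with $L^2$ norm $O(1)$. Hypercontractivity gives (HT).

Every $w_\ell$ appears in exactly two blocks. So $B$ is a rearrangement of $\theta S\otimes I_b^{\otimes(q-1)}$, and $b^{q-1}\asymp k^{(q-1)/2}/\sqrt{n'}$. By Lemma 14, with probability at least $1/2$ the squared error is at least a constant times
$$
b^{q-1}\theta^2kJ\asymp\frac{k^{(q+1)/2}\sqrt{n'}}{\max\{n',n\}}.
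$$
This equals $k^{q/2}$ for $n\le k$, equals $k^{(q+1)/2}/\sqrt n$ for $k\le n\le k^{q-1}$, and equals $k^q/n$ for $n\ge k^{q-1}$. It is therefore of order $\rho_{\rm ht}^2$.

### 7.4 Confidence and contamination

Fix $\lambda\in(0,1]$. We first define $q$ blocks and a number $D(\lambda)$ of the order of the norm of their cross moment.

- Under (HT), take the blocks $\lambda^{-1/p}w_\ell\otimes w_{\ell+1}$ for $\ell\in\mathbb Z/q\mathbb Z$, where the $w_\ell$ are independent uniform sign vectors of dimension $\lfloor\sqrt k\rfloor$. Put $D(\lambda):=\lambda^{-q/p}r^{q/4}$.
- Under (SG), let $j$ index the largest summand of $\Psi(\log(e/\lambda))$. Take $j$ pairs of equal blocks $w_\ell,w_\ell$, with independent $w_\ell$ uniform on $\{\pm1\}^k$, and $q-2j$ blocks equal to $\sqrt{\log(e/\lambda)}\,e_1$. Multiply the $q$ blocks by an independent uniform sign vector conditioned to have product one. This centers the blocks and preserves their cross moment. Put $D(\lambda):=\Psi(\log(e/\lambda))$.

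Let $P_\pi$ be the law of $x$ when all blocks are multiplied by one independent Bernoulli$(\pi)$ variable. For $0\le\pi\le\lambda$, the unit marginals of the blocks are $O(1)$ in the relevant norm, so $P_\pi$ satisfies Assumption 1. The moment tensors of $P_\pi$ and $P_{\pi'}$ are at distance at least $c|\pi-\pi'|D(\lambda)$.

*Confidence.* Take $\lambda=1$, $\pi=1/2$ and $\pi'=1/2+\sqrt{\eta_0}/4$. The relative entropy of $P_{\pi'}^{\otimes n}$ with respect to $P_\pi^{\otimes n}$ is at most $4n(\pi'-\pi)^2=\frac14\log(1/\delta)$. By the Bretagnolle–Huber inequality, every test errs under one of the two laws with probability at least $\delta^{1/4}/4$. This exceeds $\delta$ when $\delta\le1/8$. We obtain the lower bound $cD(1)\sqrt{\eta_0}$, which is the second term in Theorem 1.

*Contamination.* Let $\epsilon>0$ and take $\lambda=\epsilon/2$. Under $P_\lambda$, Markov's inequality shows that at most $\epsilon n$ observations are nonzero with probability at least $1/2$. On this event the adversary replaces them by zero. The observed sample is then the one that $P_0$ produces with probability one. So, under one of these two laws, the error is at least $c\lambda D(\lambda)$ with probability greater than $1/8$. This is the third term in Theorem 1, and the proof of Proposition 2 is complete. ∎
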